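\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\journal{~}

\begin{document}
\begin{frontmatter}
\title{An Exact Subsampled Davis--Kahan Law for Deterministic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Column subsampling replaces the leading eigenvectors of a large matrix by the singular vectors of a random subset of its columns. For a fixed matrix, the available guarantees are upper bounds on the error. This paper determines the error itself. For a deterministic matrix satisfying an incoherence condition, and for general sampling probabilities and weights, a convex program gives a threshold, and an associated system of equations gives the singular values above that threshold, the principal angles, and the bias of the estimator. No random model or homogeneity is assumed, and the constants do not depend on the dimensions. We then construct explicit probabilities and weights that remove the bias and estimate the leading eigenspace with squared tangent $\tau$ from at most $n_0+n_1/\tau$ columns on average, where $n_0$ and $n_1$ are explicit functions of the spectrum. This equals the size of a dense Gaussian sketch of the same accuracy, including the constants. The proof uses a randomized Gaussian elimination under which a resolvent is an exact martingale.
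\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
The Davis--Kahan theorem \cite{davis1970} bounds the rotation of an eigenspace by the size of a perturbation divided by a spectral gap. Its version for singular subspaces \cite{wedin1972} and its statistical variant \cite{yu2015} underlie most analyses of spectral methods. When the matrix is too large to decompose, one often keeps a random subset of its columns. Sampling is then a second perturbation, and three questions arise. How many columns are needed? Which ones should be taken? How far is the result from the target?

Randomized numerical linear algebra answers these questions with inequalities. Sampling by column norms \cite{frieze2004,drineas2006,rudelson2007} or ridge leverage scores \cite{cohen2017} gives good low-rank approximations, and \cite{bhattacharjee2026} approximates eigenvectors of symmetric matrices from sampled columns. Our starting point is the bound of Qing \cite{qing2026}. Let $\hat\Sigma=\Sigma+E$, where $\Sigma$ is symmetric and incoherent, with rank $d$ and smallest nonzero singular value $\delta$. If each column is kept with probability $\alpha\ge 8(\|E\|_2/\delta)^2$, that bound gives an error of at most $4\sqrt d\,\|E\|_2/(\delta\sqrt\alpha)$. Such results do not identify the error for the matrix at hand, or the sampling rate at which the method stops working. They also cannot rank two sampling schemes whose errors differ by a constant factor.

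Exact answers are known when the data or the sketch has a special distribution. They include the phase transition for spiked random matrices \cite{baik2005,paul2007,benaych2012,ding2021} and its extension to sketches of random data \cite{yang2021}. Edges and spikes of sample covariance matrices are also understood when projections or quadratic forms of the sample vectors concentrate \cite{chafai2018,wang2024,chen2026}. A random column of a fixed heterogeneous matrix need not have this property. The sharp inequalities of \cite{brailovskaya2024} require small summands, whereas near the threshold one sampled column can contribute as much as the whole spectral gap. For random subsets of deterministic tight frames, \cite{farrell2011,kunisky2023} find the limiting distribution of the singular values. The closest work on heterogeneous matrices that we know is \cite{niu2025}, which computes and corrects the bias of the inverse of a sampled Gram matrix. Neither of these last two lines of work locates the leading singular vectors.

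We give an exact law for a fixed matrix and a general Bernoulli design. Theorem~\ref{thm:main} shows that the leading singular vectors of the sample equal explicit deterministic vectors of length at most one, plus a remainder that is nearly orthogonal to any fixed direction. This determines all principal angles to the target. Theorem~\ref{thm:sub} shows that below the threshold, at a regular edge, the correlation with the target vanishes. Besides a gap and a bound on column norms, the main theorem needs one incoherence condition. When the sample size is small compared with the square root of the number of columns, it suffices that two sampled columns be nearly orthogonal. The law shows that ordinary subsampling is biased towards noisy columns. Theorem~\ref{thm:design} gives weights that remove this bias, and probabilities with which column sampling matches a Gaussian sketch.

Several ingredients have precedents. The deterministic equation is a form of the coherent potential approximation \cite{soven1967}, and the threshold resembles the barrier bounds of \cite{marcus2015}. Our weights are an analogue for eigenvectors of the correction in \cite{niu2025}. The proof borrows elimination in random order from \cite{kyng2016}, and the idea of following a resolvent along a random flow from \cite{soosten2019}. Its new step is to adjust each sampling weight slightly, as the columns are revealed, so that the resolvent is an exact martingale. The entries of the resolvent and of one auxiliary matrix then control each other, and no bound on an operator norm is needed along the way.

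Section~\ref{sec:setup} defines the estimator and its deterministic counterpart. Section~\ref{sec:main} states the law, Section~\ref{sec:practice} applies it, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:setup}
Let $X\in\R^{m\times p}$ be deterministic, with columns $X_1,\dots,X_p$, and scaled so that $\|X\|_2=1$. The target is a deterministic matrix $V\in\R^{m\times d}$ with orthonormal columns. In the setting of \cite{qing2026}, $X$ is a multiple of $\hat\Sigma$ and $V$ holds the eigenvectors of $\Sigma$. One may also take the leading left singular vectors of $X$ itself. Put
\[
\Pi=I-VV^\top,\qquad B=X^\top V,\qquad A=X^\top\Pi X,
\]
so that $X^\top X=A+BB^\top$.

A \emph{design} consists of probabilities $\alpha_i\in(0,1]$ and weights $w_i>0$. Draw independent $\zeta_i\sim\mathrm{Bernoulli}(\alpha_i)$, and let $H$ have the columns $\sqrt{w_i}X_i$ for which $\zeta_i=1$. The expected number of columns is $n=\sum_i\alpha_i$. The left singular vectors $\hat v_1,\hat v_2,\dots$ of $H$ are the eigenvectors of
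\[
Y=HH^\top=\sum_{i=1}^p\zeta_iw_iX_iX_i^\top ,
\]
in decreasing order of the eigenvalues $\lambda_k(Y)$. The estimator of \cite{qing2026} corresponds to $\alpha_i=\alpha$ and $w_i=1/\alpha$. We assume throughout that, for a constant $K\ge1$,
\begin{equation}\label{eq:A}
\|X_i\|_2^2\le K\alpha_i,\qquad K^{-1}\le\alpha_iw_i\le K\qquad(1\le i\le p).
\end{equation}
Thus no single weighted column is much larger than the whole matrix.

We now define the deterministic prediction. For $\omega\in\R^p$ write $\Omega=\diag(\omega)$, and let $\mathcal D=\{\omega:\Omega\succ A\}$. On $\mathcal D$ set
\begin{equation}\label{eq:f}
f_i(\omega)=w_i\Big(\omega_i-\frac{1-\alpha_i}{[(\Omega-A)^{-1}]_{ii}}\Big),
\qquad
x_+=\inf_{\omega\in\mathcal D}\ \max_if_i(\omega).
\end{equation}
Lemma~\ref{lem:det} shows that this is a convex program. It also shows that for $x>x_+$ the equations $f_1(\omega)=\dots=f_p(\omega)=x$ have a largest solution $\omega(x)$. Define
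\[
M(x)=(\Omega(x)-A)^{-1},\qquad T(x)=B^\top M(x)B,\qquad W(x)=\Pi XM(x)B .
\]
For $k\le d$, let $\theta_k$ be the solution $x>x_+$ of $\lambda_k(T(x))=1$, which is unique if it exists. If there is none, set $\theta_k=x_+$. Also set $\theta_{d+1}=x_+$. For each value $\theta>x_+$ taken by the $\theta_k$, choose a basis $\{u_k:\theta_k=\theta\}$ of $\ker(I-T(\theta))$ that is orthonormal for the quadratic form $-\theta\,T'(\theta)$. The predicted singular vectors are
\begin{equation}\label{eq:vbar}
\bar v_k=\big(V+W(\theta_k)\big)u_k=XM(\theta_k)Bu_k .
\end{equation}

Finally, fix an even integer $q\ge4$ and define the \emph{coherence} $\mu(x)$ by
\begin{equation}\label{eq:mu}
\mu(x)^q=\sum_{i\ne j}\alpha_i\alpha_j\Big(\frac{M_{ij}(x)^2+M'_{ij}(x)^2}{\alpha_i\alpha_j}\Big)^{q/2}
+\sum_i\alpha_i\Big(\frac{\|(M(x)B)_{i,:}\|_2^2}{\alpha_i}\Big)^{q/2}.
\end{equation}
If $n\ge1$ and all the ratios in parentheses are at most $n^{-2a}$ for some $a>0$, then $\mu(x)\le2n^{2/q-a}$. Any polynomial decay therefore makes the coherence small, once $q$ is large enough.

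The letters $C$ and $c$ denote positive constants that depend only on $K$, $d$, $q$, and the parameter $\kappa$ where it appears. Inequalities between vectors are coordinatewise. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[htbp]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{llll}
\toprule
Symbol&Meaning&Symbol&Meaning\\
\midrule
$X$, $V$&Data matrix and target&$x_+$&Threshold in \eqref{eq:f}\\
$B$, $A$&Signal loadings and noise Gram matrix&$M$, $T$, $W$&Deterministic resolvent and its contractions\\
$\alpha_i$, $w_i$&Sampling probabilities and weights&$\theta_k$, $\bar v_k$&Predicted eigenvalues and vectors\\
$H$, $Y$&Sampled matrix and $HH^\top$&$\mu(x)$&Coherence in \eqref{eq:mu}\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
Three lemmas prepare the main theorem. The first solves the deterministic equations, the second bounds the coherence, and the third compares the sample with the prediction.

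\subsection{Preliminary Lemmas}
\begin{lem}\label{lem:det}
The functions $f_i$ are convex on $\mathcal D$, and $0\le x_+\le4K^2$.
\begin{enumerate}
\item[(a)] For $x>x_+$, the set $\{\omega\in\mathcal D:\max_if_i(\omega)\le x\}$ has a largest element $\omega(x)$. It satisfies $f_i(\omega(x))=x$ for all $i$, and is smooth and concave in $x$. With $z=\omega'(x)$, $Z=\diag(z)$ and $M=M(x)$,
\begin{equation}\label{eq:z}
z_i-(1-\alpha_i)\frac{(MZM)_{ii}}{M_{ii}^2}=\frac1{w_i}\qquad(1\le i\le p).
\end{equation}
\item[(b)] If $\kappa>0$ and $x_++\kappa\le x\le1/\kappa$, then
\[
c\le\omega_i,z_i\le C,\qquad cI\preceq M\preceq CI,\qquad\sum_{j\ne i}M_{ij}^2\le C\alpha_i,\qquad-T'\succeq cT .
\]
\item[(c)] The function $T$ is convex in the Loewner order, and $T(x)\prec I$ for $x>4K^2$.
\item[(d)] Suppose that $\omega\in\mathcal D$ satisfies $f_i(\omega)=x$ for all $i$, and that \eqref{eq:z}, with $M=(\Omega-A)^{-1}$, has a solution $z>0$. Then $x>x_+$, $\omega=\omega(x)$ and $z=\omega'(x)$.
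\end{enumerate}
\end{lem}

The coherence can be bounded without solving any equation.

\begin{lem}\label{lem:gram}
Let $a_i=X_i/\sqrt{\alpha_i}$ and $\chi=\sum_{i,j}\alpha_i\alpha_j\langle a_i,a_j\rangle^q$. If $x_++\kappa\le x\le1/\kappa$, then $\mu(x)^q\le C(\chi+\sqrt\chi)$.
\end{lem}

Here $\chi=n^2\,\E\langle a,a'\rangle^q$, where $a$ and $a'$ are independent and equal $a_i$ with probability $\alpha_i/n$. The terms with $i=j$ contribute at most $K^q\sum_i\alpha_i^2$, which is $K^qn^2/p$ for uniform sampling. For $n\ll\sqrt p$, pairwise near-orthogonality of the columns is therefore enough. For example, inner products of order $n^{-1/2}$ give $\chi=O(1/n+n^2/p)$ with $q=6$.

For a positive semidefinite matrix $Y$ and $x>\|\Pi Y\Pi\|_2$, define the empirical counterparts of $W$ and $T$ by
\[
W_Y(x)=(xI-\Pi Y\Pi)^{-1}\Pi YV,\qquad T_Y(x)=x^{-1}V^\top Y\big(V+W_Y(x)\big).
\]
The next lemma contains the probabilistic argument.

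\begin{lem}\label{lem:sample}
Let $x_++\kappa\le x\le1/\kappa$, let $0<\eta\le c$ with $\mu(x)\le\eta^4$, and let $v\in\R^m$ be a deterministic unit vector. On an extension of the probability space there is a random matrix $Y^*\succeq0$ with $\|\Pi Y^*\Pi\|_2<x$ such that, with probability at least $1-C\eta^2$,
\begin{gather*}
\|Y\|_2\le C,\qquad\|Y-Y^*\|_2\le C\eta^2,\\
\|T_{Y^*}(x)-T(x)\|_2\le\eta^2,\qquad\|v^\top(W_{Y^*}(x)-W(x))\|_2\le\eta^2 .
\end{gather*}
\end{lem}

\subsection{Main Theorem}
In the following statement the predicted gap $\theta_r-\theta_{r+1}$ takes the place of the spectral gap in the Davis--Kahan theorem.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, and suppose that $\theta_r-\theta_{r+1}\ge1/K$ for some $r\le d$. Let
\[
\hat V_H=[\hat v_1,\dots,\hat v_r],\qquad\bar V=[\bar v_1,\dots,\bar v_r],\qquad
\mu=\max\Big\{\mu(x):\frac{\theta_r+\theta_{r+1}}2\le x\le\theta_1+1\Big\}.
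\]
There is a random orthogonal matrix $\hat O\in\R^{r\times r}$ such that, for each deterministic unit vector $v\in\R^m$, with probability at least $1-C\mu^{1/4}$,
\[
\max_{k\le r}|\lambda_k(Y)-\theta_k|+\|V^\top(\hat V_H\hat O-\bar V)\|_2+\|v^\top(\hat V_H\hat O-\bar V)\|_2\le C\mu^{1/4}.
\]
In particular, if $r=d$, then on this event
\begin{equation}\label{eq:law}
\|\sin\Theta(\hat V_H,V)\|_F^2=d-\sum_{k=1}^d\|u_k\|_2^2+O(\mu^{1/4}).
\end{equation}
\end{thm}

No separation among $\theta_1,\dots,\theta_r$ is required. For $d=1$ the law reads
\[
T(\theta)=1,\qquad\langle\hat v_1,V\rangle^2=\frac1{\theta\,|T'(\theta)|}+O(\mu^{1/4}).
\]
The second theorem treats directions that do not cross the threshold. It assumes an infinite slope at the edge, as is usual for spiked models \cite{benaych2012}.

\begin{thm}\label{thm:sub}
Consider a sequence of problems satisfying \eqref{eq:A} with fixed $K,d,q$. Suppose that $x_+\to x_\infty>0$, and that $\mu(x)\to0$ and $T(x)\to T_\infty(x)$ for every $x>x_\infty$. Suppose also that $T_\infty$ is bounded and $\lambda_{\min}(-T_\infty'(x))\to\infty$ as $x\downarrow x_\infty$. If $k\le d$ and $\lambda_k(T_\infty(x_\infty+))\le1$, then
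\[
\lambda_k(Y)\to x_\infty\qquad\text{and}\qquad\|V^\top\hat v_k\|_2\to0\qquad\text{in probability.}
\]
\end{thm}

\begin{rem}[On checking the gap]
Let $w_i=1/\alpha_i$. Optimizing \eqref{eq:f} over constant vectors $\omega$, with the bound \eqref{eq:scalar} below, gives
\[
\sqrt{x_+}\le\|\Pi X\|_2+\max_i\frac{\|\Pi X_i\|_2}{\sqrt{\alpha_i}} .
\]
Unlike the matrix Chernoff bound \cite{tropp2012}, this contains no logarithm. Moreover $\theta_k\ge\sigma_k(X)^2$ for $k\le d$. Indeed $\omega_i(x)\le x$, and $T(x)$ has as many eigenvalues in $[1,\infty)$ as $\Omega(x)-X^\top X$ has in $(-\infty,0]$.
\end{rem}

\begin{rem}[On the coherence]
The upper bound of \cite{qing2026} needs no incoherence of the noise, but the exact law does. Let $\Pi X$ consist of $s$ copies of an orthonormal family of size $m-d$, scaled by $s^{-1/2}$, and let $\alpha_i=1/w_i=1/s$. On the range of $\Pi$, the eigenvalues of $\Pi Y\Pi$ are independent $\mathrm{Binomial}(s,1/s)$ variables. Their maximum diverges as $m,s\to\infty$, although $\theta_1\le4K^2$.
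\end{rem}

\section{Practical Implications}\label{sec:practice}
It follows from \eqref{eq:vbar} that $\bar v_k$ is an eigenvector of $X\Omega(\theta_k)^{-1}X^\top$. Hence the sample estimates the singular vectors of a reweighted matrix, even when $\E Y=XX^\top$.

For an example, take distinct unit vectors $\mathsf a,\mathsf b\in\R^2$ at an acute angle. Up to a common scale, let half of the columns be $(p^{-1/2}\mathsf a,0)$ and the others $(p^{-1/2}\mathsf b,\sqrt\alpha\,e_i)$, in $\R^2\oplus\R^p$. Sample uniformly with $w_i=1/\alpha$, $\alpha\to0$ and $\alpha p\to\infty$, and let $V$ span $\R^2$. Then $A$ is diagonal, the coherence tends to zero, and
\[
T(x)=\frac{\mathsf a\mathsf a^\top}{2x}+\frac{\mathsf b\mathsf b^\top}{2(x-1)} .
\]
The leading singular vector of $X$ tends to the bisector of $\mathsf a$ and $\mathsf b$, while $V^\top\hat v_1$ is tilted towards $\mathsf b$ by a fixed angle. Averaging independent subsamples does not remove the tilt. We first correct this bias, and then solve a case in which it is absent.

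\subsection{Application to Sampling Design}
Let the singular values of $X$ satisfy $\sigma_1=\dots=\sigma_d=1$ and $\sigma_{d+1}^2\le1-1/K$. The main case is $d=1$. Let $V$ hold the leading left singular vectors, so that $B$ holds the right ones, and assume $\Pi X_i\ne0$ for all $i$. Define
\[
L=A(I-A)^{-1},\qquad\ell_i=L_{ii},\qquad g_i=(L+L^2)_{ii},
\]
\[
n_0=\tr L^2=\sum_{k>d}\frac{\sigma_k^4}{(1-\sigma_k^2)^2},\qquad
n_1=\sum_ig_i=\sum_{k>d}\frac{\sigma_k^2}{(1-\sigma_k^2)^2}.
\]
Call a design with all $\alpha_i<1$ \emph{calibrated} if
\begin{equation}\label{eq:cal}
w_i=\frac{1+\ell_i}{\alpha_i+\ell_i},
\end{equation}
and \emph{stable} if the linear system
\begin{equation}\label{eq:y}
\frac{\alpha_i}{1-\alpha_i}(1+\ell_i)^2\,y_i=g_i+\sum_{j\ne i}L_{ij}^2\,y_j\qquad(1\le i\le p)
\end{equation}
has a solution $y\ge0$.

\begin{thm}\label{thm:design}
\begin{enumerate}
\item[(a)] Consider a stable calibrated design with $\|X_i\|_2^2\le K\alpha_i$ and $y_i\le K$ for all $i$. Then Theorem~\ref{thm:main} applies with $r=d$ and a larger constant depending only on $K$, and one can take
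\[
\theta_1=\dots=\theta_d=1,\qquad\bar V=V\big(I+B^\top\diag(y)B\big)^{-1/2}.
\]
Hence, with probability at least $1-C\mu^{1/4}$, the squared tangents of the principal angles between $\hat V_H$ and $V$ are the eigenvalues of $B^\top\diag(y)B$, up to $C\mu^{1/4}$.
\item[(b)] For $\tau>0$, the calibrated design with
\begin{equation}\label{eq:opt}
\frac{\alpha_i}{1-\alpha_i}=\frac{g_i/\tau+\sum_{j\ne i}L_{ij}^2}{(1+\ell_i)^2}
\end{equation}
is stable, with $y_i=\tau$ for all $i$, and has $n\le n_0+n_1/\tau$. Under the conditions of (a), every squared tangent is $\tau+O(\mu^{1/4})$.
\item[(c)] Every stable calibrated design with $\|X_i\|_2^2\le K\alpha_i$ and $\alpha_{\max}=\max_i\alpha_i\le1/2$ satisfies
\[
(1+C\alpha_{\max})\,n\ge n_0+\sum_i\frac{g_i}{y_i}.
\]
\end{enumerate}
\end{thm}

In (a), the span of $\bar V$ is the target, so the bias has disappeared. The number $y_i$ is the error incurred per unit of signal carried by column $i$. By (c), when $\alpha_{\max}\to0$, no calibrated design is stable with fewer than $(1-o(1))n_0$ columns. In the same limit, \eqref{eq:opt} has the smallest budget among calibrated designs with all $y_i\le\tau$.

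A Gaussian sketch of size $n$ produces a sample covariance matrix with population covariance $XX^\top$. The formulas for spiked models \cite{paul2007,ding2021} then give the squared tangent $n_1/(n-n_0)$. Part (b) attains the same accuracy with at most as many actual columns, however unevenly the noise is spread over them. Like exact leverage scores, the quantities in \eqref{eq:opt} depend on the spectrum of $X$. We do not address the cost of estimating them.

\subsection{Application to Uniform Sampling}
Let $X$ be symmetric, and suppose that every power of $X$ has constant diagonal. Symmetric circulant matrices and adjacency matrices of vertex-transitive graphs are examples. Assume $\sigma_d>\sigma_{d+1}$, let $V=[v_1,\dots,v_d]$ hold the leading singular vectors, and take $\alpha_i=1/w_i=\alpha$. For $k\le d$ put
\[
m_{k,j}=\frac1p\tr\big(I-A/\sigma_k^2\big)^{-j}\quad(j=1,2),\qquad\alpha_k^*=1-\frac{m_{k,1}^2}{m_{k,2}} .
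\]

\begin{cor}\label{cor:uniform}
We have $\theta_k>x_+$ if and only if $\alpha>\alpha_k^*$. In that case one can take $\bar v_k$ parallel to $v_k$, with
\[
\|\bar v_k\|_2^2=\frac{1-(1-\alpha)\,m_{k,2}/m_{k,1}^2}{1-(1-\alpha)/m_{k,1}} .
\]
Conversely, consider a sequence of such problems with $\alpha$ and $d$ fixed, $\sigma_d^2-\sigma_{d+1}^2$ bounded below, and $\mu(x)\to0$ uniformly on $[x_++\kappa,1/\kappa]$ for each $\kappa>0$. If $\alpha<\liminf\alpha_k^*$, then $\|V^\top\hat v_k\|_2\to0$ in probability.
\end{cor}

The Kantorovich inequality gives $\alpha_k^*\le(\sigma_{d+1}/\sigma_k)^4$. For these matrices the threshold is thus at most the fourth power of the noise-to-signal ratio. The sufficient condition in \cite{qing2026} involves its square.

\section{Conclusion}\label{sec:conclusion}
For an incoherent deterministic matrix, the error of column subsampling is a deterministic function of the matrix and the design, up to a vanishing remainder. We computed this function, identified its threshold, and used it to design a scheme that has no asymptotic bias and is as accurate as a Gaussian sketch. The remainder $\mu^{1/4}$ is additive, and we do not expect its exponent to be optimal. The law is therefore most informative at small budgets, where the angles are not negligible and first-order perturbation theory fails. Two questions remain open: how to estimate the design \eqref{eq:opt} from a pilot sample, and whether a design that is not calibrated can give the same uniform guarantee with fewer columns.

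\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:det}}
\begin{proof}
Let $\mathbf a_i$ be column $i$ of $A$ without its $i$th entry, and let the subscript $-i$ delete row and column $i$. By the Schur complement formula,
\begin{equation}\label{eq:Delta}
f_i(\omega)=w_i\big(\alpha_i\omega_i+(1-\alpha_i)\Delta_i(\omega)\big),\qquad
\Delta_i(\omega)=A_{ii}+\mathbf a_i^\top(\Omega_{-i}-A_{-i})^{-1}\mathbf a_i .
\end{equation}
The function $\Delta_i$ is nonnegative, convex and nonincreasing. Hence $f_i$ is positive and convex. Since $\|\mathbf a_i\|_2^2\le(A^2)_{ii}\le\|A\|_2A_{ii}$, for $s>\|A\|_2$ we have
\begin{equation}\label{eq:scalar}
\Delta_i(s\mathbf 1)\le\frac{sA_{ii}}{s-\|A\|_2}.
\end{equation}
As $A_{ii}\le K\alpha_i$ and $\|A\|_2\le1$, this gives $f_i(2\cdot\mathbf 1)\le4K^2$, so $x_+\le4K^2$.

We use the following fact \cite[Chapter~6]{berman1994}. If a matrix $J$ has nonpositive off-diagonal entries and $Jh>0$ for some $h>0$, then $J$ is invertible and $J^{-1}$ has nonnegative entries. By \eqref{eq:Delta}, the Jacobian of $f=(f_i)$ has nonpositive off-diagonal entries.

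(a) Call $\omega\in\mathcal D$ feasible at $x$ if $f(\omega)\le x\mathbf 1$. This is equivalent to $\omega\le F_x(\omega)$, where
\[
F_x(\omega)_i=\frac{x/w_i-(1-\alpha_i)\Delta_i(\omega)}{\alpha_i}\le\frac x{\alpha_iw_i}.
\]
The map $F_x$ is nondecreasing, and $\mathcal D$ is closed under increasing coordinates. The coordinatewise supremum $\omega(x)$ of the feasible set therefore satisfies $\omega(x)\le F_x(\omega(x))$. Then $F_x(\omega(x))$ is feasible too, so equality holds. The feasible pairs $(x,\omega)$ form a convex set, so $\omega(x)$ is concave, and hence continuous.

Let $x_+<x'<x$. Adding $(x-x')/(\alpha_iw_i)$ to each coordinate of $\omega(x')$ gives a point feasible at $x$. Thus
\begin{equation}\label{eq:incr}
\omega_i(x)-\omega_i(x')\ge\frac{x-x'}{\alpha_iw_i}.
\end{equation}
Let $J$ be the Jacobian of $f$ at $\omega(x)$. Convexity gives $J(\omega(x)-\omega(x'))\ge(x-x')\mathbf 1$, so $J$ is invertible. By the inverse function theorem $\omega$ is smooth and $Jz=\mathbf 1$, which is \eqref{eq:z}.

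(b) Inequality \eqref{eq:incr}, concavity and positivity of $\omega$ give
\[
\frac1K\le z_i\le\frac{\omega_i(x)}{x-x_+},\qquad\frac{x-x_+}K\,I\preceq\Omega(x)-A\preceq\Omega(x)\preceq KxI .
\]
The identity $M=\Omega^{-1}+\Omega^{-1}AM$ gives $\sum_{j\ne i}M_{ij}^2\le C(A^2)_{ii}\le C\alpha_i$. Finally, $-T'=B^\top MZMB\succeq cT$.

(c) The matrix inverse is decreasing and convex, and $\Omega(x)$ is concave. Hence $M$ and $T$ are convex. For $x>4K^2$ we have $\omega(x)\ge2\cdot\mathbf 1$, so $M^{-1}\succeq2I-A\succeq I+BB^\top$ and $T\prec I$.

(d) The Jacobian $J$ at $\omega$ satisfies $Jz=\mathbf 1$. Hence $f(\omega-tz)<x\mathbf 1$ for small $t>0$, and $x>x_+$. Convexity gives $J(\omega(x)-\omega)\le0$. Since $J^{-1}$ has nonnegative entries, $\omega(x)\le\omega$, and maximality gives equality. Then $z=J^{-1}\mathbf 1=\omega'(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}
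\begin{proof}
The tensor $\mathcal T=\sum_i\alpha_ia_i^{\otimes q}$ has squared Euclidean norm $\chi$. For any matrix $Q$ and vector $v$,
\[
\sum_{i,j}\alpha_i\alpha_j(a_i^\top Qa_j)^q=\langle\mathcal T,Q^{\otimes q}\mathcal T\rangle\le\|Q\|_2^q\,\chi,\qquad
\sum_i\alpha_i(a_i^\top v)^q=\langle\mathcal T,v^{\otimes q}\rangle\le\|v\|_2^q\sqrt\chi .
\]
All terms in these sums are nonnegative because $q$ is even. Now take $Q(x)=\Pi+\Pi XM(x)X^\top\Pi$. From $M=\Omega^{-1}+\Omega^{-1}(A+AMA)\Omega^{-1}$ and $M=\Omega^{-1}(I+AM)$ we get
\[
M_{ij}=\frac{X_i^\top QX_j}{\omega_i\omega_j}\quad(i\ne j),\qquad(MB)_{i,:}=\frac{X_i^\top(V+W)}{\omega_i}.
\]
By Lemma~\ref{lem:det}(b), the matrices $Q$, $Q'$ and $W$ have bounded norm, and $|M'_{ij}|\le C|X_i^\top QX_j|+C|X_i^\top Q'X_j|$. Apply the first inequality to $Q$ and $Q'$, and the second to the columns of $V+W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
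\begin{proof}
Write $\omega=\omega(x)$, $z=\omega'(x)$, $M^0=M(x)$ and $N^0=M^0ZM^0=-M'(x)$. Let $\varepsilon=\eta^3$. Let $\beta\in(0,1)$ be a small constant, which is fixed at the end of Step~3. Until then, no constant depends on $\beta$. We write $|\cdot|$ for the Euclidean norm.

\medskip\noindent\textbf{Step 1: The elimination process.}
Give each index an exponential clock of rate one. The clocks are independent of each other and of $\zeta$. At any time an index is \emph{active}, \emph{kept}, \emph{discarded} or \emph{frozen}. Let $\mathcal A$ and $\mathcal F$ be the active and frozen sets. The process maintains a symmetric matrix $M$, a diagonal matrix $D$, and $N=MDM$. Columns are denoted by $M_k$ and $N_k$. Initially all indices are active, $M=M^0$ and $D=Z$. Set
\[
\bar N_j(t)=z_j(M^0_{jj})^2+e^{-\beta t}\big(N^0_{jj}-z_j(M^0_{jj})^2\big).
\]
For $j,l\in\mathcal A$ define
\[
G_{jl}=\frac{\big(M_{jl}-\mathbf 1_{j=l}M^0_{jj},\ N_{jl}-\mathbf 1_{j=l}\bar N_j(t)\big)}{\sqrt{\alpha_j\alpha_l}}\in\R^2,\qquad
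s_j=\frac{(MB)_{j,:}}{\sqrt{\alpha_j}},
\]
and let $b_{jl}$ be the first coordinate of $G_{jl}$. With $\psi(G)=\min\{|G|^q,1\}$, put
\[
\phi_j=\sum_{l\in\mathcal A\setminus\{j\}}\alpha_l|G_{jl}|^q+\beta\psi(G_{jj})+|s_j|^q .
\]
The process follows three rules.
\begin{enumerate}
\item[(i)] When the clock of an active index $k$ rings, read $\zeta_k$. The index is kept if $\zeta_k=1$ and discarded otherwise. With $\xi_k=\zeta_k/\alpha_k-1$, make the simultaneous updates
\[
M\leftarrow M+\xi_k\frac{M_kM_k^\top}{M_{kk}},\qquad
D_{kk}\leftarrow z_k-(1-\alpha_k)\frac{N_{kk}}{M_{kk}^2}-\beta\alpha_kz_k .
\]
\item[(ii)] Between rings, $M$ is constant, $D_{kk}=z_k$ for $k\in\mathcal A$, and $\dot D_{kk}=-\beta D_{kk}$ for $k\notin\mathcal A$.
\item[(iii)] Whenever an active index $j$ has $\phi_j\ge\beta\varepsilon^q$, including at time zero, it is frozen at once. Indices are frozen one at a time. Freezing changes neither $M$ nor $D$, and $\zeta_j$ is never read.
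\end{enumerate}

\medskip\noindent\textbf{Step 2: Bounds for active indices.}
By (iii), every active $k$ satisfies
\begin{equation}\label{eq:active}
|M_{kk}-M^0_{kk}|\le\varepsilon\alpha_k,\quad|N_{kk}-\bar N_k(t)|\le\varepsilon\alpha_k,\quad|s_k|\le\varepsilon,\quad
\sum_{l\in\mathcal A\setminus\{k\}}\alpha_l|G_{kl}|^q\le\varepsilon^q .
\end{equation}
In particular $c\le M_{kk}\le C$ and $|N_{kk}|\le C$. Since $\bar N_k(t)\le N^0_{kk}$, equation \eqref{eq:z} gives, for small $\varepsilon$,
\begin{equation}\label{eq:margin}
z_k-(1-\alpha_k)\frac{N_{kk}}{M_{kk}^2}\ge\frac1{w_k}-C\varepsilon\alpha_k\ge\frac{\alpha_k}{2K}.
\end{equation}
We require $\beta\max_kz_k\le1/(2K)$. Then $D$ is nonnegative at all times. Consequently, for $k\in\mathcal A$,
\begin{equation}\label{eq:row0}
\sum_{j\in\mathcal A\setminus\{k\}}z_jM_{jk}^2\le N_{kk}-z_kM_{kk}^2\le C\alpha_k(e^{-\beta t}+\varepsilon).
\end{equation}
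The last inequality uses \eqref{eq:active} and $N^0_{kk}-z_k(M^0_{kk})^2\le C\alpha_k$, from Lemma~\ref{lem:det}(b). With $\rho_t=e^{-\beta t}+\varepsilon$, we obtain
\begin{equation}\label{eq:row}
\sum_{j\in\mathcal A\setminus\{k\}}\alpha_jb_{jk}^2\le C\rho_t .
\end{equation}

\medskip\noindent\textbf{Step 3: The frozen set is small.}
Unless stated otherwise, sums in this step run over distinct active indices. Let
\[
\Phi_1=\sum_{j,l}\alpha_j\alpha_l|G_{jl}|^q,\qquad\Phi_2=\sum_j\alpha_j\psi(G_{jj}),\qquad\Phi_3=\sum_j\alpha_j|s_j|^q,
\]
\[
\Phi=\Phi_1+\beta\Phi_2+\Phi_3=\sum_j\alpha_j\phi_j,\qquad\Psi=\Phi+\beta\varepsilon^q\sum_{j\in\mathcal F}\alpha_j .
\]
Initially $\Psi=\mu(x)^q$, and freezing never increases $\Psi$. We bound the expected rate of change of $\Phi$ under (i) and (ii). Each term of $\Phi$ is deleted when the clock of one of its own indices rings. These deletions contribute at most $-\Phi$.

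Consider a ring at $k$. The new matrix is $(I+\xi_kM_ke_k^\top/M_{kk})M$, and its $k$th column is $(1+\xi_k)M_k$. Using $(1-\alpha_k)(1+\xi_k)^2=\xi_k(1+\xi_k)$, we find that the jump of $N$ is
\begin{equation}\label{eq:dN}
\Delta N=\xi_k\Big(\frac{M_kN_k^\top+N_kM_k^\top}{M_{kk}}-\frac{N_{kk}}{M_{kk}^2}M_kM_k^\top\Big)-\beta z_k\frac{\zeta_k}{\alpha_k}M_kM_k^\top .
\end{equation}
Thus, averaging over $\zeta_k$, we have $\E\Delta M=0$ and $\E\Delta N=-\beta z_kM_kM_k^\top$. Between rings,
\[
\dot N=\beta\Big(\sum_{k\in\mathcal A}z_kM_kM_k^\top-N\Big).
\]
Add this drift to the mean jumps at all $k\notin\{j,l\}$. The net drift of $M_{jl}$ and of $s_j$ is zero. The net drift of $N_{jl}$ for $j\ne l$, and that of $N_{jj}-\bar N_j$, are respectively
\[
\beta\big((z_jM_{jj}+z_lM_{ll})M_{jl}-N_{jl}\big),\qquad
\beta\big(z_j(M_{jj}^2-(M^0_{jj})^2)-(N_{jj}-\bar N_j)\big).
\]
In both cases the net drift of $G_{jl}$ has norm at most $C\beta|G_{jl}|$. The first-order Taylor terms therefore contribute at most $C\beta\Phi$.

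It remains to bound the Taylor remainders of the jumps. For $k\notin\{j,l\}$, including the case $j=l$, rule (i) and \eqref{eq:dN} give
\[
|\Delta G_{jl}|\le C(\zeta_k+\alpha_k)\big(|G_{jk}||b_{kl}|+|b_{jk}||G_{kl}|\big),\qquad
|\Delta s_j|\le C(\zeta_k+\alpha_k)|b_{jk}||s_k| .
\]
Also $\E(\zeta_k+\alpha_k)^a\le C\alpha_k$ for $1\le a\le q$. The first-order remainder of $|G+\Delta|^q$ at $G$ is at most $C(|G|^{q-2}|\Delta|^2+|\Delta|^q)$. By symmetry in $j$ and $l$, the remainders for $\Phi_1$ sum to at most
\[
C\sum_{j,k,l}\alpha_j\alpha_k\alpha_l\Big(|G_{jl}|^{q-2}|G_{jk}|^2b_{kl}^2+|G_{jk}|^q|G_{kl}|^q\Big)\le C(\rho_t+\varepsilon^q)\Phi_1 .
\]
For the first summand we used $|G_{jl}|^{q-2}|G_{jk}|^2\le|G_{jl}|^q+|G_{jk}|^q$, and then applied \eqref{eq:row} to the sum over $k$ or over $l$. For the second we used \eqref{eq:active}. In the same way, the remainders for $\Phi_3$ sum to at most
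\[
C\sum_{j,k}\alpha_j\alpha_k\Big(|s_j|^{q-2}|s_k|^2b_{jk}^2+|s_k|^q|b_{jk}|^q\Big)\le C(\rho_t+\varepsilon^q)\Phi_3 .
\]
For $|G|<1$, the first-order remainder of $\psi(G+\Delta)$ at $G$ is at most $C(|G|^{q-2}|\Delta|^2+|\Delta|^{q/2})$. If $|\Delta|\le1$ this follows from the previous bound, and if $|\Delta|>1$ it follows from $\psi\le1$. The remainders for $\Phi_2$ thus sum to at most
\[
C\sum_{j,k}\alpha_j\alpha_k\Big(|G_{jj}|^{q-2}|G_{jk}|^2b_{jk}^2+|G_{jk}|^q\Big)\le C\rho_t\Phi_2+C\Phi_1 .
\]
Indeed, the first summand is at most $|G_{jj}|^qb_{jk}^2$ when $|G_{jk}|\le|G_{jj}|$. Otherwise it is at most $|G_{jk}|^q$, because $q\ge4$ and $|G_{jj}|\le1$.

Altogether, the expected rate of change of $\Psi$ is at most
\[
\big(-1+C_0(\beta+\varepsilon+e^{-\beta t})\big)\Phi .
\]
Fix $\beta$ as required in Step~2 and with $C_0\beta\le1/2$. We may assume $C_0\varepsilon\le1/2$. The rate is then at most $C_0e^{-\beta t}\Psi$. There are at most $p$ jumps and the pivots $M_{kk}$ are bounded below, so the process is bounded for each fixed problem and Dynkin's formula applies. Gr\"onwall's inequality gives $\E\Psi(t)\le e^{C_0/\beta}\mu(x)^q$ for all $t$. Almost surely $\mathcal A$ becomes empty, and the final frozen set satisfies
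\begin{equation}\label{eq:frozen}
\E\sum_{j\in\mathcal F}\alpha_j\le C\big(\mu(x)/\varepsilon\big)^q\le C\eta^4 .
\end{equation}

\medskip\noindent\textbf{Step 4: Bilinear forms.}
Let $M^\infty$ be the final value of $M$, and fix $h\in\R^p$ with $|h|\le1$. Freezing does not increase $R=\sum_{j\in\mathcal A}z_j(Mh)_j^2$. By the first inequality in \eqref{eq:row0} and by \eqref{eq:margin}, the expected jump of $R$ at a ring of $k$ is
\[
(Mh)_k^2\Big(-z_k+\frac{1-\alpha_k}{\alpha_kM_{kk}^2}\sum_{j\in\mathcal A\setminus\{k\}}z_jM_{jk}^2\Big)
\le-\frac{(Mh)_k^2}{\alpha_k}\Big(z_k-(1-\alpha_k)\frac{N_{kk}}{M_{kk}^2}\Big)\le-\frac{(Mh)_k^2}{2K}.
\]
Since $R\ge0$ and initially $R\le C$, the sum of $(Mh)_k^2$ over all rings has expectation at most $C$. The process $h^\top MB$ is a martingale. Its jump at $k$ has conditional second moment at most $C(Mh)_k^2|s_k|^2\le C\varepsilon^2(Mh)_k^2$. Hence
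\begin{equation}\label{eq:bilinear}
\E\,|h^\top(M^\infty-M^0)B|^2\le C\varepsilon^2=C\eta^6 .
\end{equation}

\medskip\noindent\textbf{Step 5: Identification of the final matrix.}
Let $\mathcal J$ be the set of indices that have not been discarded. We claim that $M$ always vanishes outside $\mathcal J\times\mathcal J$, and that on this block it is positive definite with inverse $(\diag(\omega^*)-A)_{\mathcal J\mathcal J}$. Initially $\omega^*=\omega$. Discarding $k$ takes a Schur complement of $M$, which deletes row and column $k$ from the inverse. Keeping $k$ adds a positive semidefinite matrix to $M$. By the Sherman--Morrison formula it changes only $\omega_k^*$, to
\[
\omega_k^*=\omega_k-\frac{1-\alpha_k}{M_{kk}}=\frac x{w_k}+O(\varepsilon\alpha_k)=\frac x{w_k}\big(1+O(\varepsilon)\big).
\]
Here we used $f_k(\omega)=x$ and \eqref{eq:active}. This proves the claim.

At the end, let $\Gamma$ be diagonal with entries $1/\omega_k^*$ on $\mathcal J$ and zero elsewhere, and set $Y^*=xX\Gamma X^\top$. The claim gives $\Gamma^{1/2}A\Gamma^{1/2}\prec I$, so $\|\Pi Y^*\Pi\|_2<x$. It also gives $M^\infty=\Gamma(I-A\Gamma)^{-1}=\Gamma+\Gamma AM^\infty$. Therefore
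\[
W_{Y^*}(x)=\Pi XM^\infty B,\qquad T_{Y^*}(x)=B^\top M^\infty B .
\]
Apply \eqref{eq:bilinear} and Markov's inequality to $h=X^\top\Pi v$ and to the columns of $B$. This gives the last two bounds of the lemma with probability at least $1-C\eta^2$. On that event,
\[
\|Y^*\|_2\le\|\Pi Y^*\Pi\|_2+\|V^\top Y^*V\|_2\le x+x\|T_{Y^*}(x)\|_2\le C .
\]

Given the history of the process, the unread variables $\zeta_j$, $j\in\mathcal F$, keep their original law. By \eqref{eq:frozen}, with probability at least $1-C\eta^2$ they are all zero and $\sum_{j\in\mathcal F}\alpha_j\le\eta^2$. In that case
\[
Y^*=\sum_k\zeta_kw_k\big(1+O(\varepsilon)\big)X_kX_k^\top+\sum_{j\in\mathcal F}\frac x{\omega_j}X_jX_j^\top ,
\]
and the last sum has trace at most $C\eta^2$ by \eqref{eq:A}. Thus $Y\preceq2Y^*$ and $\|Y-Y^*\|_2\le C\varepsilon\|Y\|_2+C\eta^2\le C\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
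\begin{proof}
Put $\eta=\mu^{1/4}$ and $\gamma=(\theta_r-\theta_{r+1})/8\ge1/(8K)$. We may assume that $\eta$ is small, since otherwise the statement is vacuous. Recall that $\theta_1\le4K^2$.

\medskip\noindent\textbf{Step 1: Approximation of $T$ and $T'$.}
Take a regular grid of mesh between $\eta/2$ and $\eta$ on $\mathcal I=[\theta_r-2\gamma,\theta_1+1]$. Apply Lemma~\ref{lem:sample} at $\theta_r-4\gamma$, at the grid points, and at $\theta_1,\dots,\theta_r$. All conclusions hold together with probability at least $1-C\eta$, and we work on this event.

The first application gives $\|Y\|_2\le C$ and $\|\Pi Y\Pi\|_2\le\theta_r-3\gamma$. On $\mathcal I$, the resolvents of $\Pi Y\Pi$ and of each $\Pi Y^*\Pi$ are therefore bounded. By the resolvent identity, at the grid points and at each $\theta_k$,
\begin{equation}\label{eq:pointwise}
\|T_Y-T\|_2+\|v^\top(W_Y-W)\|_2\le C\eta^2 .
\end{equation}
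Moreover $\|T_Y''\|_2\le C$ on $\mathcal I$. Since $T$ is convex, $T'(x)$ lies in the Loewner order between the difference quotients of $T$ on the two grid cells adjacent to the cell of $x$. Both quotients are within $C\eta$ of $T_Y'(x)$. Hence
\begin{equation}\label{eq:C1}
\|T_Y(x)-T(x)\|_2+\|T_Y'(x)-T'(x)\|_2\le C\eta\qquad(\theta_r-\gamma\le x\le\theta_1).
\end{equation}

\medskip\noindent\textbf{Step 2: Counting eigenvalues.}
For $x\in\mathcal I$, the block of $xI-Y$ on the range of $\Pi$ is positive definite. Its Schur complement is
\[
S_Y(x)=x\big(I-T_Y(x)\big).
\]
Thus $Y$ has as many eigenvalues above $x$ as $T_Y(x)$ has above one. If $r<d$, then $\lambda_{r+1}(T(\theta_r-4\gamma))\le1$, and $-T'\succeq cT$ gives $\lambda_{r+1}(T(\theta_r-\gamma))\le e^{-3c\gamma}$. By \eqref{eq:C1},
\begin{equation}\label{eq:count}
\lambda_j(Y)\le\theta_r-\gamma\qquad(j>r).
\end{equation}
If $r=d$, this holds because $T_Y$ is a $d\times d$ matrix.

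\medskip\noindent\textbf{Step 3: Approximate eigenvectors.}
Let $\tilde v_k=(V+W_Y(\theta_k))u_k$ and $\tilde V=[\tilde v_1,\dots,\tilde v_r]$. The normalization of $u_k$ and the bound $-T'\succeq cT$ give $\|u_k\|_2\le C$. Block multiplication gives $(xI-Y)(V+W_Y(x))=VS_Y(x)$. By \eqref{eq:pointwise},
\begin{equation}\label{eq:quasi}
\|(\theta_kI-Y)\tilde v_k\|_2\le C\eta .
\end{equation}
For a matrix function $S$ write $S[x,x']=\int_0^1S'(x'+t(x-x'))\,dt$. The resolvent identity gives $S_Y[x,x']=I+W_Y(x)^\top W_Y(x')$. With $S(x)=x(I-T(x))$, estimate \eqref{eq:C1} yields
\[
\tilde v_k^\top\tilde v_l=u_k^\top S_Y[\theta_k,\theta_l]u_l=u_k^\top S[\theta_k,\theta_l]u_l+O(\eta).
\]
If $\theta_k\ne\theta_l$, the main term vanishes because $S(\theta_k)u_k=S(\theta_l)u_l=0$. If $\theta_k=\theta_l$, it equals $-\theta_ku_k^\top T'(\theta_k)u_l=\mathbf 1_{k=l}$. Thus $\tilde V^\top\tilde V=I+O(\eta)$.

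\medskip\noindent\textbf{Step 4: Conclusion.}
By \eqref{eq:count} and \eqref{eq:quasi}, $\|(I-\hat V_H\hat V_H^\top)\tilde V\|_2\le C\eta$. Let $\hat O$ be the orthogonal polar factor of $\hat V_H^\top\tilde V$, or the identity where this is undefined. It does not depend on $v$, and $\|\hat V_H\hat O-\tilde V\|_2\le C\eta$. Now
\[
V^\top\tilde V=[u_1,\dots,u_r]=V^\top\bar V,
\]
and $\|v^\top(\tilde V-\bar V)\|_2\le C\eta$ by \eqref{eq:pointwise}. This proves the two bounds on the vectors, and \eqref{eq:law} follows from the first. Finally, \eqref{eq:quasi} gives
\[
\hat O^\top\diag(\lambda_1(Y),\dots,\lambda_r(Y))\,\hat O=\diag(\theta_1,\dots,\theta_r)+O(\eta),
\]
and Weyl's inequality gives the bound on the eigenvalues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}
\begin{proof}
Place all the problems on one probability space. By Lemma~\ref{lem:sample} and the resolvent identity, every subsequence has a further subsequence along which, almost surely, $\|Y\|_2$ is bounded, $\limsup\|\Pi Y\Pi\|_2\le x_\infty$, and $T_Y(x)\to T_\infty(x)$ for all rational $x>x_\infty$. It suffices to prove the conclusions at such an outcome.

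Let $\nu_Y$ be the $d\times d$ spectral measure of $\Pi Y\Pi$ with respect to the columns of $\Pi YV$, so that
\[
xT_Y(x)=V^\top YV+\int\frac{d\nu_Y(t)}{x-t}.
\]
Pass to any subsequence along which $V^\top YV$ converges, $\nu_Y\to\nu$ weakly, and $\hat u:=V^\top\hat v_k\to u$. Then $\nu$ is supported in $[0,x_\infty]$, and $xT_\infty(x)$ has the same representation with $\nu$. Since $T_\infty$ is bounded, $\nu$ has no atom at $x_\infty$. The slope condition gives
\begin{equation}\label{eq:diverge}
\int_{t<x_\infty}\frac{h^\top d\nu(t)\,h}{(x_\infty-t)^2}=\infty\qquad\text{for every }h\ne0 .
\end{equation}
The support of $\nu$ therefore accumulates at $x_\infty$ from the left. By interlacing,
\[
\liminf\lambda_k(Y)\ge\liminf\lambda_k(\Pi Y\Pi)\ge x_\infty .
\]
The function $xT_\infty(x)$ is nonincreasing, so $\lambda_k(T_\infty(x))<1$ for $x>x_\infty$. The count in Step~2 of the previous proof gives $\limsup\lambda_k(Y)\le x_\infty$.

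The eigenvalue equation reads $(\lambda_k(Y)I-\Pi Y\Pi)\Pi\hat v_k=\Pi YV\hat u$. For each $a<x_\infty$ it implies, eventually,
\[
\int_{t<a}\frac{\hat u^\top d\nu_Y(t)\,\hat u}{(\lambda_k(Y)-t)^2}\le\|\Pi\hat v_k\|_2^2\le1 .
\]
Pass to the limit, and then let $a\uparrow x_\infty$. By \eqref{eq:diverge}, $u=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}
\begin{proof}
(a) Since $0\le\ell_i\le KA_{ii}\le K^2\alpha_i$, we have $(1+K^2)^{-1}\le\alpha_iw_i\le1$. At $\omega=\mathbf 1$ the resolvent is $M=I+L$, and \eqref{eq:cal} says that $f_i(\mathbf 1)=1$. For $z=\mathbf 1+y$, equation \eqref{eq:z} multiplied by $(1+\ell_i)^2$ is
\[
\alpha_i(1+\ell_i)^2(1+y_i)-(1-\alpha_i)\sum_{j\ne i}L_{ij}^2(1+y_j)=(\alpha_i+\ell_i)(1+\ell_i).
\]
This is equivalent to \eqref{eq:y}, because $g_i=\ell_i(1+\ell_i)+\sum_{j\ne i}L_{ij}^2$. By Lemma~\ref{lem:det}(d), $x_+<1$, $\omega(1)=\mathbf 1$ and $\omega'(1)=z$. Since $\Pi XB=0$ and $B^\top B=I$, we have $MB=B$, and so
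\[
T(1)=I,\qquad W(1)=0,\qquad-T'(1)=I+B^\top\diag(y)B .
\]
This gives the stated $\theta_k$ and $\bar V$.

It remains to bound the gap. For $0\le t\le1/(2K(1+K))$ we have $I-tZ-A\succeq I/(2K)$. By \eqref{eq:Delta}, the second derivative of $t\mapsto f_i(\mathbf 1-tz)$ is then at most $Cw_i\|\mathbf a_i\|_2^2\le C$. Hence $x_+\le1-t+Ct^2$, and a small fixed $t$ gives $1-x_+\ge c$. Theorem~\ref{thm:main} now applies. The singular values of $V^\top\bar V$ are at least $(1+K)^{-1/2}$, so its estimate passes from cosines to tangents.

(b) Substitution shows that $y=\tau\mathbf 1$ solves \eqref{eq:y}. Also $\alpha_i\le g_i/\tau+(L^2)_{ii}$, and we sum over $i$.

(c) Each $g_i$ is positive, so each $y_i$ is positive. Divide \eqref{eq:y} by $y_i$, sum over $i$, and use $y_j/y_i+y_i/y_j\ge2$. This gives
\[
\sum_i\Big(\frac{\alpha_i}{1-\alpha_i}(1+\ell_i)^2+\ell_i^2\Big)\ge\sum_i\frac{g_i}{y_i}+\sum_{i,j}L_{ij}^2 .
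\]
The last sum is $n_0$. Since $\ell_i\le K^2\alpha_i$, the left side is at most $(1+C\alpha_{\max})n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}
\begin{proof}
Every function of $A$ is a polynomial in $X$, and so has constant diagonal. The map $F_x$ in the proof of Lemma~\ref{lem:det} therefore preserves constant vectors. Its iterates from $x\mathbf 1$ decrease and stay above $\omega(x)$, so they converge to $\omega(x)$. Thus $\omega(x)=s(x)\mathbf 1$, where $s(x)$ is the largest solution of
\[
f(s):=\frac1\alpha\Big(s-\frac{1-\alpha}{p^{-1}\tr(sI-A)^{-1}}\Big)=x,\qquad s>\|A\|_2 .
\]
It follows that $x_+=\inf f$ and $T(x)=\diag(\sigma_1^2,\dots,\sigma_d^2)/s(x)$, while $W(x)=0$. Direct calculation gives
\[
\frac{\alpha f(\sigma_k^2)}{\sigma_k^2}=1-\frac{1-\alpha}{m_{k,1}},\qquad
\alpha f'(\sigma_k^2)=1-(1-\alpha)\frac{m_{k,2}}{m_{k,1}^2}.
\]
By Lemma~\ref{lem:det}, $s(x)$ takes the value $\sigma_k^2$ at some $x>x_+$ if and only if $f'(\sigma_k^2)>0$, that is, $\alpha>\alpha_k^*$. In that case $\theta_k=f(\sigma_k^2)$, and we can take $u_k$ parallel to the $k$th coordinate vector with $\|u_k\|_2^2=\sigma_k^2f'(\sigma_k^2)/f(\sigma_k^2)$. This is the stated formula.

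For the converse, note that \eqref{eq:A} holds with $K=1/\alpha$. Pass to a subsequence along which $\sigma_1,\dots,\sigma_{d+1}$ and the spectral distribution of $A$ converge. To the right of $\lim\sigma_{d+1}^2$, the function $f$ converges with its derivatives to a convex analytic function $f_\infty$ with $f_\infty(s)\ge s$. By assumption $f_\infty'(\lim\sigma_k^2)<0$. Hence $f_\infty$ has a unique minimizer $s_\infty>\lim\sigma_k^2$, at which its derivative vanishes. Then $x_+\to x_\infty:=f_\infty(s_\infty)$, and $s(x)$ converges to the increasing inverse of $f_\infty$, whose derivative diverges as $x\downarrow x_\infty$. All the hypotheses of Theorem~\ref{thm:sub} hold, and the conclusion follows.
\end{proof}

\end{document}
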